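# Fitting circles of arbitrary norms: coresets, near-linear time approximation, and lower bounds beyond the plane

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minisum circle location problem with two norms. A scaled translate of the unit circle of a norm $k_1$ is fitted to $n$ weighted points, and distances are measured by a norm $k_2$. For every pair of norms in the plane we show that a weighted subset of size polynomial in $1/\varepsilon$ and $\log W$ preserves the objective value of all circles up to a factor $1\pm\varepsilon$. Here $W$ is the total weight divided by the smallest weight. We also give a randomized algorithm, in the real-number model, which uses the norms only through evaluations. If the data lie in a ball of radius $R$, it approximates the best circle of radius at most $R$ with relative error $\varepsilon$ and additive error $\delta$. Its running time is near-linear in $n$ and polynomial in $1/\varepsilon$ and $\log(WR/\delta)$. For $k_1=\ell_p$, $1<p<\infty$, the restriction on the radius can be dropped. In every dimension greater than two, the coreset theorem and the algorithmic result for general norms both fail, even for equal, smooth and strictly convex norms.

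**Keywords** Circle location · Minisum · Normed planes · Coresets · Approximation scheme

**Mathematics Subject Classification** 90B85 · 90C26 · 68W25 · 52A21

## 1 Introduction

Locating a circle close to a set of points is a basic model in roundness testing, in statistics, and in the planning of ring-shaped facilities, see [5,11]. For the Euclidean minisum problem, Brimberg et al. [4] showed that the search can be restricted to circles through two of the points. Nievergelt [15] treated higher dimensions, and Schöbel and Scholz [16] applied geometric branch and bound.

Circles of an arbitrary norm were considered in [3], see also the monograph [10]. Körner et al. [11] introduced the model in which one norm $k_1$ prescribes the shape and another norm $k_2$ measures distance. They found that an optimal circle may miss all given points, and they solved the case of two polyhedral norms through a finite dominating set. They left open the planar problem for smooth or round norms, and the extension to higher dimensions.

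Replacing $k_1$ by a coarse polygon does not settle the first question. When the data fit well, the optimal value is tiny compared with the radius, so the polygon must be very fine. Applying the method of [11] to such a polygon takes time exponential in the number of correct digits required.

Strong approximation results are known for the Euclidean circle. Har-Peled [9] computes a $(1+\varepsilon)$-approximation in time $O(n+\mathrm{poly}(\log n,1/\varepsilon))$. Varadarajan and Xiao [17] construct a small *coreset*, that is, a weighted subset which approximately preserves the objective value of every circle. These results rest on the linearization technique of [1] and therefore on an algebraic formula for the distance. A general norm has no such formula.

In this paper we show that algebraic structure is not needed in the plane, and that convexity and smoothness do not suffice in higher dimensions.

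- Every pair of planar norms admits coresets of size $O(\kappa^2\varepsilon^{-5/2}\log(2/\varepsilon)\log^3(2W))$, where $\kappa$ is the distortion between the two norms (Theorem 1). The hidden constant is absolute.
- For data and radii bounded by $R$, the planar problem can be solved with relative error $\varepsilon$ and additive error $\delta$ in time $O(n\Lambda^7)+(\Lambda/\varepsilon)^{O(1)}$, where $\Lambda=\log(2WR/\delta)$ and $\kappa$ is fixed (Theorem 3). The algorithm is randomized and only evaluates the norms. If $k_1$ has smoothness of power type, it competes with circles of all radii (Corollary 1).
- For algorithms that only evaluate the norms, a polynomial dependence on $1/\varepsilon$ is unavoidable (Theorem 4).
- In dimension three or more, one smooth norm has point sets of every size from which no point can be omitted. Moreover, additive error $\delta$ may require $\Omega(\delta^{-1/2})$ evaluations, whatever relative error is allowed (Theorem 5).

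Our constants are very large, so the upper bounds are statements about complexity rather than practical methods. For the Euclidean norm, the algorithm of [9] is faster and has no additive error.

The main new ingredient is geometric. Among sufficiently many points in a normed plane, there is one whose distance to *every* circle is at most 93 times the largest distance of the others. The number of points needed is an absolute constant. This resembles a bound on the star number of Hanneke and Yang [8].

The passage from this fact to coresets follows the sensitivity method of [12,7], with the ideas of peeling and of projecting onto a good shape taken from [17,18]. The plan of shrinking the input and then applying a slow algorithm is that of [9]. Naszódi and Taschuk [14] found a similar contrast between dimensions two and three for the VC-dimension of homothets. We use their planar bound, and our first spatial example adapts their idea of storing information in different sections of one body.

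Section 2 fixes the notation and the model of computation. Section 3 proves the geometric lemma, and Sect. 4 derives coresets. The algorithm is developed for polyhedral $k_1$ in Sect. 5 and for arbitrary norms in Sect. 6. Section 7 contains the lower bounds, and Sect. 8 concludes.

## 2 Problem statement and notation

Let $A_1,\dots,A_n\in\mathbb R^2$ be fixed points with weights $w_j$, scaled so that $w_j\ge1$, and put $W=\sum_jw_j$. For $X\in\mathbb R^2$ and $r\ge0$ we write
$$C(X,r)=\{Y:k_1(Y-X)=r\},\qquad B(X,r)=\{Y:k_1(Y-X)\le r\}$$
for a circle and its disc. With $d(C,A)=\min_{Y\in C}k_2(A-Y)$, the problem of [11] reads
$$\min\ f(C)=\sum_{j=1}^n w_j\,d(C,A_j).\tag{GP}$$

After choosing an Auerbach basis for $k_1$ and scaling $k_2$, we may assume
$$\ell_\infty\le k_1\le\ell_1,\qquad k_1\le k_2\le\kappa k_1 .\tag{1}$$
In the notation of [11] one can take $\kappa=K/G$. The $k_1$-distance from $A$ to $C=C(X,r)$ is
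$$\rho(C,A)=|k_1(A-X)-r|,$$
and we have $\rho\le d\le\kappa\rho$.

An *$\varepsilon$-coreset* is a system of weights $w_j'\ge0$ whose objective function $f'$ satisfies $|f'(C)-f(C)|\le\varepsilon f(C)$ for all circles $C$. Its *size* is the number of positive weights. Throughout, $0<\varepsilon\le1$.

Our algorithms use real arithmetic and uniformly distributed random reals. They are given $\kappa$ and coordinates satisfying (1), and they may evaluate $k_1$ and $k_2$ at unit cost.

The infimum in (GP) need not be attained. We therefore fix a number $R$ with $\ell_1(A_j)\le R$ for all $j$, and let $f_R^*$ be the infimum of $f$ over circles of radius at most $R$. For $0<\delta\le R$, an *$(\varepsilon,\delta)$-solution* is a circle $C$ with
$$f(C)\le(1+\varepsilon)f_R^*+\delta .$$

## 3 Point-circle distance

In this section we write $k=k_1$. We first recall the monotonicity lemma for normed planes, see [13, Sect. 3.5], keeping track of the gain in the inequality.

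**Lemma 1** *Let $k(U)=k(V)=1$, and suppose that the segment $[X,V]$ contains the point $sU$ with $s\ge0$. Then*
$$k(V-X)-k(U-X)\ \ge\ k(V-sU)-|1-s|\ \ge\ 0.$$
*In particular, for $X\ne0$ the function $k(\cdot-X)$ is nondecreasing along both halves of the unit circle from $X/k(X)$ to $-X/k(X)$.*

*Proof* We have $k(V-X)=k(V-sU)+k(sU-X)$ and $k(U-X)\le|1-s|+k(sU-X)$. The second inequality is the triangle inequality. □

The next lemma extracts a geometrically spaced subsequence.

**Lemma 2** *Among $10^{19}$ distinct numbers in an interval there are $x_1,\dots,x_{10}$, all on the same side of some point $o$ of the interval, with $|x_{j+1}-o|\ge4|x_j-o|>0$.*

*Proof* Let $J_0$ be the convex hull of the numbers. For $h=0,\dots,18$, cut $J_h$ into ten equal parts, choose a part containing at least a tenth of the numbers in $J_h$, and let $J_{h+1}$ be the convex hull of the numbers in this part. One endpoint $p_h$ of $J_h$ has distance at least $0.45|J_h|>0$ from $J_{h+1}$. For $o\in J_{19}$ and $h\le 17$ we get
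$$|p_{h+1}-o|\le|J_h|/10\le|p_h-o|/4.$$
Ten of the numbers $p_0,\dots,p_{18}$ lie on the same side of $o$. □

We now come to the central estimate. Put $N_0=64\cdot10^{19}$. The idea is that a circle can stay close to all points but one only if the unit circle bends much more near that point than elsewhere. This cannot happen at two separated places.

**Lemma 3** *Let $A_1,\dots,A_{N_0}$ lie on a common circle. There is an index $i$ such that*
$$\rho(C,A_i)\le46\max_{j\ne i}\rho(C,A_j)\quad\text{for every circle }C.$$

*Proof* The claim is trivial if two points coincide. So we may assume that the points are distinct and lie on the unit circle.

*Choice of the index.* Cut the boundary of the square $[-1,1]^2$ into 64 segments of length $1/8$. At least $10^{19}$ of the points project radially into one segment. Apply Lemma 2 and a symmetry of the square, which preserves $\ell_\infty\le k\le\ell_1$. After renumbering we obtain ten points $A_j=A(x_j)$, where
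$$A(x)=\frac{(x,1)}{g(x)},\qquad g(x)=k(x,1),\qquad x_{j+1}-o\ge4(x_j-o)>0,$$
and $[o,x_{10}]\subseteq[-1,1]$ has length at most $1/8$. On this interval $g$ is 1-Lipschitz and $1\le g\le2$.

Every centrally symmetric convex body in the plane is a zonoid [2]. Hence there is a nonnegative measure $m$ on $\mathbb R\cup\{\infty\}$ with
$$k(Y)=\int|\alpha_z(Y)|\,dm(z),\qquad \alpha_z(x,y)=\pm(x-zy),\quad\alpha_\infty(x,y)=y.\tag{2}$$
On $\mathbb R$ we have $m=g''/2$ in the sense of distributions. The signs in (2) are at our disposal. For a closed interval $I\subseteq[o,x_{10}]$ put
$$\nu(I)=\int_I(z-o)\,dm(z).$$
Let $I_3=[x_2,x_5]$ and $I_7=[x_6,x_9]$. Choose $i\in\{3,7\}$ with the smaller value of $\nu(I_i)$. Write $I=I_i=[x_{i-1},x_{i+2}]$, and let $J$ be the other interval.

*Position of the center.* Fix $C=C(X,r)$ and put
$$\sigma(A)=k(A-X)-r,\qquad \mu=\max_{j\ne i}|\sigma(A_j)|.$$
If $X=0$, or if the line $\mathbb RX$ misses the arc from $A_{i-1}$ to $A_{i+1}$, then $\sigma$ is monotone on this arc by Lemma 1, and $|\sigma(A_i)|\le\mu$. So assume
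$$X=tA^*,\qquad A^*=A(a),\qquad a\in[x_{i-1},x_{i+1}],\qquad t\neq0.$$
Choose the signs in (2) so that $\beta_z:=\alpha_z(A^*)\ge0$. For $t\le1$ and $k(A)=1$ we then have
$$\sigma(A)-\sigma(A^*)=\int\big(|\alpha_z(A)-t\beta_z|-|\alpha_z(A)|+t\beta_z\big)\,dm(z).\tag{3}$$
With $\tau=\min\{1,|t|\}$ we shall prove
$$|\sigma(A_i)|\le3\mu+8\tau\nu(I)\qquad\text{and}\qquad\tau\nu(J)\le\tfrac{16}{3}\mu .\tag{4}$$
Since $\nu(I)\le\nu(J)$, these inequalities give the lemma.

*First inequality, $|t|>1/2$.* Take three consecutive points $A_{j-1},A_j,A_{j+1}$. Let $P=(1-\theta)A_{j-1}+\theta A_{j+1}$ be the point of the chord on the ray through $A_j$. Then
$$k(A_j-P)=1-k(P)=\int\big((1-\theta)|\alpha_z(A_{j-1})|+\theta|\alpha_z(A_{j+1})|-|\alpha_z(P)|\big)\,dm(z).$$
The integrand vanishes outside $[x_{j-1},x_{j+1}]$. Inside, it is at most $2|\alpha_z(A_{j-1})|\le2(z-o)$. Thus $k(A_j-P)\le2\nu(I)$ for $j=i$ and $j=i+1$. Moreover,
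$$\frac{\theta}{1-\theta}=\frac{g(x_{j+1})}{g(x_{j-1})}\cdot\frac{x_j-x_{j-1}}{x_{j+1}-x_j}\le\frac23,$$
so $\theta\le1/2$. The function $\sigma$ is convex and 1-Lipschitz with respect to $k$. For $j=i$ this gives $\sigma(A_i)\le\mu+2\nu(I)$. For $j=i+1$ it gives
$$-\mu\le\sigma(A_{i+1})\le(1-\theta)\sigma(A_i)+\theta\mu+2\nu(I).$$
Together we obtain $|\sigma(A_i)|\le3\mu+4\nu(I)\le3\mu+8\tau\nu(I)$.

*First inequality, $|t|\le1/2$.* By Lemma 1, $\sigma(A_i)$ lies between $\sigma(A^*)$ and one of $\sigma(A_{i\pm1})$. Therefore
$$|\sigma(A_i)|\le\mu+|\sigma(A_{i+1})-\sigma(A^*)|.$$
Consider (3) with $A=A_{i+1}$. The integrand is at most $2|t|\beta_z$ in absolute value, and it vanishes if $\alpha_z(A_{i+1})\ge\beta_z/2$. Since $g(a)/g(x_{i+1})\ge8/9$, this condition holds for $z<a$ and for $z=\infty$. It also holds for $z>x_{i+2}$, because there $z-x_{i+1}\ge\frac34(z-a)$. On the remaining interval $[a,x_{i+2}]\subseteq I$ we have $\beta_z\le z-o$. Hence $|\sigma(A_i)|\le\mu+2\tau\nu(I)$.

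*Second inequality.* Let $(u,v)=(x_5,x_{10})$ if $i=3$, and $(u,v)=(x_6,x_1)$ if $i=7$. Put $U=A(u)$ and $V=A(v)$. Neither point is $A_i$, so $|\sigma(U)-\sigma(V)|\le2\mu$. It suffices to show
$$|\sigma(U)-\sigma(V)|\ge\tfrac38\tau\nu(J).$$
Note that $u$ lies between $a$ and $v$, and that $J$ lies between $u$ and $v$. The spacing of the $x_j$ and $g\le 2$ imply
$$\beta_z,\ \ \alpha_z(U),\ \ -\alpha_z(V)\ \ge\ \tfrac38(z-o)\qquad\text{for all }z\in J.\tag{5}$$

Suppose first that $t<0$. The integrand in (3) equals $-2\min\{|t|\beta_z,\alpha_z(A)^-\}$, where $y^-=\max\{-y,0\}$. Thus
$$\sigma(U)-\sigma(V)=2\int\big(\min\{|t|\beta_z,\alpha_z(V)^-\}-\min\{|t|\beta_z,\alpha_z(U)^-\}\big)\,dm(z).$$
This integrand is nonnegative. Indeed, if $\alpha_z(U)<0$, then $z$ lies between $a$ and $u$, so $\alpha_z(V)<0$. Since $g(u)\ge1\ge|u-z|$, we also have
$$|v-z|\,g(u)\ge|u-z|\big(g(u)+|v-u|\big)\ge|u-z|\,g(v),$$
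that is, $|\alpha_z(V)|\ge|\alpha_z(U)|$. Restricting the integral to $J$ and using (5) yields $\sigma(U)-\sigma(V)\ge\frac34\tau\nu(J)$.

Suppose now that $t>0$. The segment $[X,V]$ contains a point $sU$, and comparing second coordinates shows $s\ge\tau/2$. By Lemma 1,
$$\sigma(V)-\sigma(U)\ \ge\ \begin{cases}k(V-sU)+k(sU)-k(V)&\text{if }s\le1,\\ k(V-sU)+k(V)-k(sU)&\text{if }s\ge1.\end{cases}$$
Write the right-hand side as an integral by (2). The integrand is nonnegative by the triangle inequality. On $J$ it equals $2s|\alpha_z(U)|$ in the first case and $2|\alpha_z(V)|$ in the second. By (5), $\sigma(V)-\sigma(U)\ge\frac38\tau\nu(J)$. This proves (4). □

The assumption that the points lie on a circle can be removed. Let $N=N_0+1$. For an $N$-tuple of points, with repetitions allowed, write $\mu_i(C)=\max_{j\ne i}\rho(C,A_j)$.

**Lemma 4** *Let $A_1,\dots,A_N\in\mathbb R^2$.*

(i) *For any circles $C_1,\dots,C_N$ there is an index $i$ such that $\rho(C,A_i)\le46\mu_i(C)+47\mu_i(C_i)$ for every circle $C$.*

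(ii) *There is an index $i$ such that $\rho(C,A_i)\le93\mu_i(C)$ for every circle $C$.*

*Proof* Choose $l$ so that $\mu:=\mu_l(C_l)$ is smallest. Project the points $A_j$, $j\ne l$, radially onto $C_l$, sending the center to any point of $C_l$. Each point moves by at most $\mu$. Lemma 3 applied to the projections gives $i\neq l$ with
$$\rho(C,A_i)\le\mu+46(\mu_i(C)+\mu)$$
for all $C$. Since $\mu\le\mu_i(C_i)$, this proves (i).

If (ii) failed, we could choose for every $i$ a circle $C_i$ violating it. Taking $C=C_i$ in (i) gives a contradiction. □

## 4 Coresets

We use Lemma 4 in a form that also suits the algorithm. Let $c\ge1$ and $\eta\ge0$. A *$(c,\eta)$-rule* for a family $\mathcal C$ of circles is a possibly randomized procedure that selects from each $N$-tuple of points an index $i$ with
$$\rho(C,A_i)\le c\mu_i(C)+\eta\qquad\text{for all }C\in\mathcal C.$$
By Lemma 4 there is a $(93,0)$-rule for all circles. For an index set $G$ write $w(G)=\sum_{j\in G}w_j$.

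**Lemma 5** *Given a $(c,\eta)$-rule for $\mathcal C$, the fixed points can be partitioned into $L=O(\log(2W))$ groups $G$ such that*
$$w(G)\max_{j\in G}d(C,A_j)\le\kappa\big(4cN^2f(C)+\eta W\big)\qquad\text{for all }C\in\mathcal C.\tag{6}$$
*With probability at least $0.9$, such a partition is found with $O(n\log(2n)\log(2W))$ applications of the rule.*

*Proof* Let $S$ be the set of indices not yet assigned, with the distribution $\pi_j=w_j/w(S)$. For $j\in S$, put $A_j$ at a uniformly random position of an $N$-tuple, and fill the other positions independently according to $\pi$. Let $p_j$ be the probability that the rule selects the position given to $A_j$.

If $j$ is itself drawn from $\pi$, the tuple is independent of this position. Hence $\sum_j\pi_jp_j=1/N$, and the indices with $p_j\ge1/(2N)$ carry $\pi$-mass at least $1/(2N)$. As the next group take any $G\subseteq S$ that contains these indices and no index with $p_j<1/(4N)$. Each round reduces $w(S)$ by a factor of at most $1-1/(2N)$. As all weights are at least one, $O(\log(2W))$ rounds suffice.

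Let $j\in G$ and $C\in\mathcal C$. With probability at least $1/(4N)$, the number $\rho(C,A_j)-\eta$ is at most $c$ times the sum of the $\rho$-distances of the other entries. Taking expectations gives
$$\frac{\rho(C,A_j)-\eta}{4N}\le cN\frac{f(C)}{w(S)},$$
which implies (6).

To find the groups, estimate each $p_j$ with error less than $1/(8N)$ and use the threshold $3/(8N)$. At most $n^2$ estimates are needed. By Hoeffding's inequality, $O(\log(2n))$ trials for each make all of them correct with probability $0.9$. □

Within each group we will sample. Two known results are needed.

- The positive homothets of a planar convex body have VC-dimension at most three [14, Theorem 3].
- For a family of sets of VC-dimension $v\ge 1$ and $h$ independent samples, the expected largest difference between the probability of a set and its relative frequency is $O(\sqrt{v/h})$ [19, Theorem 8.3.23].

**Lemma 6** *Let $\tilde d$ be the point-circle distance measured by a polyhedral norm whose unit disc has $p$ vertices. The sets $\{A:\tilde d(C,A)\le t\}$, over all circles $C$ and all $t\ge0$, form a family of VC-dimension $O(p\log p)$.*

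*Proof* Let $B=B(X,r)$. Let $Q$ be the unit disc of the polyhedral norm scaled by $t$, with vertices $Q_1,\dots,Q_p$. We have $\tilde d(C,A)\le t$ exactly when $A+Q$ meets $B$ and is not contained in its interior. So the set in question is
$$(B+Q)\setminus\bigcap_l(\operatorname{int}B-Q_l).$$
The set $B+Q$ is the union of $X+Q$ and the sets $B+[Q_l,Q_{l+1}]$. Each of the latter is the union of two translates of $B$ and a parallelogram.

Thus we have a fixed Boolean combination of $O(p)$ half-planes and discs. On a finite set, an open disc can be replaced by a closed one. By Sauer's lemma the family cuts out at most $y^{O(p)}$ subsets of any $y\ge2$ points. This is less than $2^y$ unless $y=O(p\log p)$. □

**Lemma 7** *Given a partition satisfying (6), sampling*
$$O\big(c^2\kappa^2\varepsilon^{-5/2}\log(2/\varepsilon)L^3\big)$$
*points yields new weights of total $W$ such that, with probability at least $0.9$,*
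$$|f'(C)-f(C)|\le\varepsilon f(C)+\eta W\qquad\text{for all }C\in\mathcal C.$$

*Proof* A convex body in the unit square can be approximated within Hausdorff distance $\varepsilon$ by a polygon with $O(\varepsilon^{-1/2})$ vertices [6]. Using an Auerbach basis for $k_2$, we obtain a polyhedral norm with $p=O(\varepsilon^{-1/2})$ vertices and $d\le\tilde d\le(1+\varepsilon/4)d$. This norm is used only in the analysis.

From each group $G$ draw $h$ independent points with probabilities $w_j/w(G)$, and give each draw the weight $w(G)/h$. Let $e_G$ be the largest deviation between probability and relative frequency over the sets of Lemma 6. Since $\tilde d=\int_0^\infty\mathbf 1[\tilde d>t]\,dt$, the sampling changes the weighted sum of $\tilde d$ over $G$ by at most
$$e_G\,w(G)\max_{j\in G}\tilde d(C,A_j)\le2e_G\kappa\big(4cN^2f(C)+\eta W\big).$$
We have $\mathbb E\sum_Ge_G=O(L\sqrt{p\log p/h})$. For a suitable $h=O(c^2\kappa^2L^2\varepsilon^{-2}p\log p)$, Markov's inequality gives $\sum_Ge_G\le\varepsilon/(32c\kappa N^2)$ with probability $0.9$. The total change is then at most $\varepsilon f(C)/4+\eta W$. Passing from $\tilde d$ back to $d$ proves the claim. □

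Applying Lemmas 5 and 7 to the $(93,0)$-rule gives our first main result.

**Theorem 1** *For all norms $k_1,k_2$ in the plane, every instance of (GP) has an $\varepsilon$-coreset of size*
$$O\big(\kappa^2\varepsilon^{-5/2}\log(2/\varepsilon)\log^3(2W)\big).$$
*The implied constant is absolute. In particular, for $k_1=k_2$ the bound does not depend on the norm.*

## 5 Polyhedral norms

In this section the unit circle of $k_1$ is a polygon, while $k_2$ remains arbitrary. The polygon is described by a cyclic list of $M$ boundary points that includes all vertices, and each entry is available in constant time. By binary search we can evaluate $k_1$ and its one-sided derivatives, find an extreme point in a given direction, and intersect the polygon with a line, each in time $O(\log M)$. Our aim is a running time polynomial in $\log M$.

**Lemma 8** *Let $P,Q,S$ be distinct points, no two on a line parallel to an edge of the unit circle. The circles through $P$ and $Q$ form a continuous one-parameter family with unbounded radii. At most one of them contains $S$. In time $O(\log^2M)$ we can find it or decide that there is none.*

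*Proof* By an affine map let $P=(0,0)$, $Q=(1,0)$ and $S=(\xi,\zeta)$ with $\zeta\ge0$. Write the transformed unit disc as
$$\{(x,h):a(h)\le x\le b(h),\ |h|\le H\},$$
with $a$ convex and $b$ concave. There is no horizontal edge, so $l=b-a$ vanishes at $\pm H$. The circles through $P$ and $Q$ correspond to the chords at heights $h\in(-H,H)$ and have radii $1/l(h)$. This proves the first claim. If $\zeta=0$, none of them contains $S$, so let $\zeta>0$.

The point $S$ lies in the disc with parameter $h$ exactly when $S(h)=(a(h)+\xi l(h),h')$ lies in the unit disc, where $h'=h+\zeta l(h)$. This means
$$h'\le H,\qquad\frac{a(h')-a(h)}{h'-h}\le\frac\xi\zeta,\qquad\frac{b(h')-b(h)}{h'-h}\ge\frac{\xi-1}\zeta .\tag{7}$$
The function $h\mapsto h'$ is concave and has the value $H$ at $H$. Hence $h'\le H$ holds on an initial interval of $(-H,H)$, on which $h'$ is nondecreasing. There the first quotient in (7) is nondecreasing and the second is nonincreasing. So (7) holds on an initial interval.

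The point $S$ is on the circle when, in addition, one of the quotients attains its bound. If this happened before the right end of the interval, that quotient would be constant on a subinterval. The polygon would then have an edge parallel to $S-P$ or $S-Q$. This proves uniqueness.

Binary search over the heights of the listed points, first on the left chain and then on the right chain, confines this right end to an interval on which $a$ and $b$ are affine. It takes $O(\log M)$ tests of cost $O(\log M)$. On that interval $S(h)$ moves along a segment, which we intersect with the polygon. □

By [11], an optimal circle need not contain any fixed point. The next result shows that three incidences can be recovered if we add auxiliary points and accept a small error. Here the weights may be any positive numbers with total $W\ge1$.

**Theorem 2** *Let $k_1$ be polyhedral. We can construct a random set $Z$ of*
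$$O\big(\kappa^2n\varepsilon^{-2}\log(2\kappa WR/\delta)\big)$$
*points such that, with probability one, some circle of radius at most $3R$ through three points of $Z$ is an $(\varepsilon,\delta)$-solution. Such a circle is found in time*
$$O\big(|Z|^3(\log^2M+|Z|(n+\log M))\big).$$

*Proof* *The set $Z$.* Put $\gamma=\varepsilon/(100\kappa)$, $\eta=\delta/W$ and
$$\lambda(Y)=\gamma\big(\eta+\min_jk_1(Y-A_j)\big).$$
For each $j$ and each $t=2^h\eta\le64\kappa R$, $h=0,1,\dots$, cover $A_j+[-t,t]^2$ by a square grid of mesh $\gamma t/4$. Perturb the grid points independently and uniformly by less than $\gamma\eta/4$, and call the result $Z$. Almost surely, all triples from $Z$ satisfy the hypothesis of Lemma 8.

Every $Y\in B(0,20\kappa R)$ has a point of $Z$ within $k_1$-distance $\lambda(Y)$. On this disc $\lambda<R/4$. Note also that $\lambda$ is $\gamma$-Lipschitz.

*The algorithm.* Enumerate the circles $C'$ of radius at most $3R$ through three points of $Z$. For such a circle with disc $B'$ put
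$$\hat d_j(C')=\max\Big\{\min_{P\in Z\cap B'}k_2(P-A_j),\ \min_{P\in Z\setminus\operatorname{int}B'}k_2(P-A_j)\Big\}.$$
The segment between the two minimizers meets $C'$, so $d(C',A_j)\le\hat d_j(C')$. We return a circle minimizing $\sum_jw_j\hat d_j$. The time bound follows from Lemma 8.

It remains to find, for a given circle $C=C(X,r)$ with $r\le R$, a candidate with $\sum_jw_j\hat d_j\le(1+\varepsilon)f(C)+\delta$. A circle at $k_1$-distance more than $2\kappa R$ from all fixed points is worse than $C(A_1,0)$. So we may assume $k_1(X)\le4\kappa R$ and, by continuity, $r>0$. Let $B=B(X,r)$.

*Moving the circle.* Enlarge $C$ about $X$ until it contains a point $P\in Z$. Then enlarge it about $P$ until it contains a second point $Q\in Z$. Finally move it in the family of circles through $P$ and $Q$, towards one end of the family, until it contains a third point of $Z$. A stage is skipped if the circle already contains enough points.

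No point of $Z$ crosses the circle during this motion. Hence $Z\cap B$ stays in the moving disc, and $Z\setminus B$ stays outside its interior. If $Z\cap B=\emptyset$, then $k_1(P-X)\le\lambda(X)$. In either case the moving disc always meets $B(0,5\kappa R)$.

Suppose that the radius reached $3R$, with center $Y$. Take any $E$ with $k_1(E)=1$. There are points of $Z$ within $R/4$ of $Y+2RE$ and of $Y-2RE$. Both are interior to the moving disc and must therefore lie in $B$. But their distance exceeds $2R$, a contradiction. So all three stages end, and we obtain a candidate $C'$ with disc $B'$.

*Comparing distances.* Let $Y\in C$ be a $k_2$-nearest point to $A_j$. Put $\lambda=\lambda(Y)$ and $E=(Y-X)/r$. There is a point of $Z$ at distance less than $2\lambda$ from $Y+2\lambda E$. It lies outside $B$, hence outside $\operatorname{int}B'$, and within $4\lambda$ of $Y$.

There is also a point of $Z\cap B'$ within $4\lambda$ of $Y$:

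- If $r\ge2\lambda$, argue in the same way with $Y-2\lambda E$.
- If $r<2\lambda$ and $Z\cap B\ne\emptyset$, take any point of $Z\cap B$.
- If $r<2\lambda$ and $Z\cap B=\emptyset$, take $P$, since $k_1(P-Y)\le r+\lambda(X)\le r+\lambda+\gamma r<4\lambda$.

Consequently
$$\hat d_j(C')\le d(C,A_j)+4\kappa\gamma\big(\eta+d(C,A_j)\big)\le(1+\varepsilon)d(C,A_j)+\eta.$$
Summing with the weights completes the proof. □

## 6 Arbitrary norms

Since Theorem 2 depends on $M$ only through $\log M$, we can afford a polygon with exponentially many vertices. It is never stored.

**Theorem 3** *Let $k_1,k_2$ be any norms in the plane, given by evaluation as in Sect. 2, and put $\Lambda=\log(2WR/\delta)$. With probability at least $2/3$, an $(\varepsilon,\delta)$-solution of (GP) of radius at most $3R$ can be computed with*
$$O(n\Lambda^7)+(\Lambda/\varepsilon)^{O(1)}$$
*operations. The exponent is absolute, and the constant factors depend only on $\kappa$.*

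*Proof* *Step 1: the polygon.* Let $M=\lceil3\kappa WR/\delta\rceil$. Place $8M$ points $E$ with spacing $1/M$ on the boundary of $[-1,1]^2$, including the corners. The points $E/k_1(E)$ describe the unit circle of a polyhedral norm $\bar k_1$, and each costs one evaluation.

Along the boundary of the square, $\bar k_1$ interpolates $k_1$ linearly. Hence $k_1\le\bar k_1\le(1+1/M)k_1$. Since the coordinate unit vectors are listed, we still have $\ell_\infty\le\bar k_1\le\ell_1$. The circles of the two norms with the same center and radius $r$ are within $k_1$-distance $r/M$ of each other. So the objective changes by at most $\delta$ for $r\le3R$.

We now work with $\bar k_1$. Doubling $k_2$ and $\kappa$ restores (1) and only doubles the objective. Call the new objective $F$.

*Step 2: a computable rule.* Consider an $N$-tuple. For each $l$ apply Theorem 2 to the tuple without $A_l$. Use unit weights, both norms equal to $\bar k_1$, radius bound $3R$, relative error $1$, and additive error $\eta=\delta/(47W)$. This gives circles $C_l$ with
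$$\mu_l(C_l)\le2N\mu_l(C)+\eta$$
for all circles $C$ of radius at most $3R$. Lemma 4(i) now provides a $(46+94N,\ \delta/W)$-rule for these circles.

The selected index is computable. Apart from operations on a constant number of points, the proof of Lemma 3 only compares two values of $\nu$, and
$$2\nu([x,x'])=(x'-o)g'(x'+)-g(x')-(x-o)g'(x-)+g(x).$$
In these calls of Theorem 2, both $|Z|$ and $\log M$ are $O(\Lambda)$. One application of the rule therefore takes time $O(\Lambda^5)$.

*Step 3: reduction and enumeration.* By Lemmas 5 and 7 and $n\le W$, we obtain within the stated time an instance with $(\Lambda/\varepsilon)^{O(1)}$ points and total weight $W$. With probability at least $0.8$, its objective $F'$ satisfies $|F'-F|\le\varepsilon F+\delta$ on all circles of radius at most $3R$.

Apply Theorem 2 to this instance, with radius bound $R$. The output $\hat C$ has radius at most $3R$. For every $C$ of radius at most $R$,
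$$(1-\varepsilon)F(\hat C)-\delta\le F'(\hat C)\le(1+\varepsilon)\big((1+\varepsilon)F(C)+\delta\big)+\delta .$$
Return the $k_1$-circle with the center and radius of $\hat C$. Dividing $\varepsilon$ and $\delta$ by a suitable constant at the start gives the assertion. □

For the usual round norms, the restriction on the radius is unnecessary.

**Corollary 1** *Suppose that, for known constants $c_1,\theta>0$,*
$$k_1(U+V)+k_1(U-V)\le2+c_1k_1(V)^{1+\theta}\qquad\text{whenever }k_1(U)=1.$$
*This holds for $k_1=\ell_p$, $1<p<\infty$. Let $k_2$ be arbitrary, $\ell_1(A_j)\le R_0$ for all $j$, and $0<\delta\le R_0$. Then a circle $C$ with $f(C)\le(1+\varepsilon)\inf f+\delta$ is found with probability at least $2/3$ in the time of Theorem 3. Here $\Lambda=\log(2WR_0/\delta)$, and the constants depend on $\kappa,c_1,\theta$.*

*Proof* Let $R\ge R_0$ and consider $C=C(X,r)$ with $r>R$. As in Theorem 2, we may assume that $C$ contains a point $Y$ within $k_1$-distance $2\kappa R_0$ of a fixed point. Let $Y_j\in C$ be $k_2$-nearest to $A_j$. Then $V=Y_j-Y$ satisfies $k_1(V)\le8\kappa^2R_0$.

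Put $U=(Y-X)/r$ and $\psi(s)=k_1(sU+V)-s$. If $\phi$ is a norming functional of $U$, the hypothesis gives
$$\phi(V)\le\psi(s)\le\phi(V)+c_1k_1(V)^{1+\theta}s^{-\theta}.$$
Since $\psi(r)=0$, we obtain $|\psi(R)|\le c_1k_1(V)^{1+\theta}R^{-\theta}$. But $|\psi(R)|$ is the $k_1$-distance from $Y_j$ to $C(Y-RU,R)$. Hence
$$f_R^*\le\inf f+\kappa Wc_1(8\kappa^2R_0)^{1+\theta}R^{-\theta}.$$
The last term is at most $\delta/4$ for some $R=O(R_0(WR_0/\delta)^{1/\theta})$. Now apply Theorem 3 with additive error $\delta/2$. □

## 7 Lower bounds and higher dimensions

In this section $k_1=k_2$, all weights are one, and the problem is posed in $\mathbb R^D$. We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_D$ for the standard basis. A norm is called *regular* if it is strictly convex and $C^\infty$ away from the origin.

Our examples are small perturbations of the Euclidean norm. Fix a smooth radial function $\chi$ with $\chi(0)=1$ and support in the open unit ball. A *bump* with unit direction $E$, width $b\le1/2$ and height $a$ is the function
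$$V\mapsto a|V|\Big(\chi\Big(\frac{V/|V|-E}{b}\Big)+\chi\Big(\frac{V/|V|+E}{b}\Big)\Big).$$
It is even, positively homogeneous and supported in a double cone. Its second derivatives on the unit sphere are $O(|a|/b^2)$, while the Hessian of $|\cdot|$ there is the identity on tangent directions.

Hence there is $c_0=c_0(D)>0$ with the following property. Adding to $|\cdot|$ finitely many bumps with disjoint cones and $|a|\le c_0b^2$ gives a regular norm. The same holds for countably many bumps if the heights decrease fast enough. In direction $E$ the norm is multiplied by $1+a$. All bumps below are small and stay away from the coordinate axes, so (1) holds with $\kappa=1$.

**Lemma 9** *Fix $n$ points for which every Euclidean sphere has objective value greater than $T$. Suppose that $q$ norms differ from $|\cdot|$ on pairwise disjoint sets. An algorithm that, for each of these norms, returns a sphere of value at most $T$ with probability at least $2/3$ needs at least $2q/3-n$ evaluations in the worst case.*

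*Proof* Suppose that the algorithm makes at most $y$ evaluations. Fix its random choices and answer up to $y$ evaluations by the Euclidean norm. The evaluated vectors, together with the $n$ vectors $A_j-X$ for the returned center $X$, meet at most $y+n$ of the $q$ sets. For each remaining norm, the run and the objective value are the Euclidean ones, so the algorithm fails. Averaging gives $(y+n)/q\ge2/3$. □

We first show that $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ in Theorem 3.

**Theorem 4** *For regular norms in the plane, computing an $(\varepsilon,\delta)$-solution with probability $2/3$ requires $\Omega(\varepsilon^{-1/4})$ evaluations in the worst case. This holds already for $n=8$, $R=3$ and some $\delta=\Theta(\varepsilon^{3/2})$.*

*Proof* Let $\eta>0$ be small, $U_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$ and $A_j=(1-(-1)^j\eta)U_j$ for $j=1,\dots,8$. The Euclidean value of $C(X,r)$ is at least
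$$\Phi(X)=\sum_{j\text{ odd}}|A_j-X|-\sum_{j\text{ even}}|A_j-X|,$$
with equality if $r=1$ and $|X|\le\eta/2$. Taylor expansion gives
$$\Phi(X)=8\eta+|X|^2\Big(\frac1{1+\eta}-\frac1{1-\eta}\Big)+O(|X|^3).$$
So there is a constant $c>0$ with $|\Phi(X)-8\eta|\le c\eta^3$ for $|X|\le20\eta$. For $|X|>20\eta$ the value is at least
$$\max_{j\le4}\big||A_j-X|-|A_{j+4}-X|\big|\ge\frac{|X|}{2+|X|}\ge8\eta.$$
Thus every Euclidean circle has value greater than $T=8\eta-2c\eta^3$.

Put $b=(5c\eta^3/c_0)^{1/2}$ and $X_i=4ibU_3$ for $1\le i\le q=\lfloor\eta/(8b)\rfloor$. The $i$-th norm has one bump of width $b$ and height $-5c\eta^3$ in the direction of $A_1-X_i$. These cones are disjoint, and the $i$-th contains no other vector $A_j-X_i$. For the $i$-th norm, $C(X_i,1)$ therefore has value at most $8\eta-4c\eta^3$.

With $\varepsilon=c\eta^2/8$ and $\delta=c\eta^3$, every $(\varepsilon,\delta)$-solution has value at most $T$. Lemma 9 applies with $q=\Theta(\eta^{-1/2})=\Theta(\varepsilon^{-1/4})$. □

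In space, infinitely many Euclidean spheres contain a given circle, and they meet it along disjoint parts of the unit sphere. These parts can be perturbed independently. As a result, neither Theorem 1 nor Theorem 3 extends.

**Theorem 5** *Let $D\ge3$.*

(i) *There is a regular norm on $\mathbb R^D$ which has, for every $n\ge3$, an instance with $n$ points whose $\varepsilon$-coresets have size $n$ for all $\varepsilon<1$.*

(ii) *For every small $\delta>0$ there are $2D+2$ points with $\ell_1(A_j)\le3$ and a finite family of regular norms with the following properties. For each norm, some sphere of radius less than $3$ contains all the points. Finding a sphere of value at most $\delta$ with probability $2/3$ requires $\Omega(\delta^{-1/2})$ evaluations in the worst case over the family.*

*Proof* (i) Let $P_n$ be the vertex set of a regular $n$-gon inscribed in the Euclidean unit circle of the plane spanned by $e_1,e_2$. Number the pairs $(n,A)$ with $A\in P_n$ as $(n_s,A^s)$, $s=1,2,\dots$. Put $X_s=(1+1/s)e_3$ and $r_s=(1+|X_s|^2)^{1/2}$.

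The unit vectors $(A-X_s)/r_s$, $A\in P_{n_s}$, have a common negative third coordinate, which is isolated from the values for all other $s$. We can therefore choose disjoint double cones such that the $s$-th contains $A^s-X_s$ and no other of these directions. Put a bump of sufficiently small positive height in each cone, in the direction of $A^s-X_s$.

For the resulting norm, $C(X_s,r_s)$ contains every point of $P_{n_s}$ except $A^s$. A weighted subset omitting $A^s$ gives this sphere the value zero, while its true value is positive.

(ii) Let $\eta>0$ be small. Start from the points $A_j=(\cos\frac{j\pi}4)e_1+(\sin\frac{j\pi}4)e_2$, $j=1,\dots,8$. Multiply $A_2$ and $A_6$ by $1+\eta$, and add $\eta e_3$ to $A_1$ and $A_5$. Also include the points $\pm e_l$ for $4\le l\le D$.

We claim that every Euclidean sphere has value $f\ge c\eta$, with $c=c(D)>0$. Let it have center $X=(x_1,\dots,x_D)$ and radius $r$, and assume $f\le1$. Put $u(A)=|A-X|^2-r^2$ and $u_j=u(A_j)$. Factoring this difference of squares gives $|u(A)|\le5f(1+|X|)$ at all fixed points. On the other hand,
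$$u_2+u_6-u_4-u_8\ge4\eta,\qquad u_1+u_5-u_3-u_7=2\eta^2-4\eta x_3,$$
$$u_4-u_8=4x_1,\qquad u_6-u_2=4(1+\eta)x_2,\qquad u(-e_l)-u(e_l)=4x_l .$$
Hence $\max|u(A)|=\Omega(\eta(1+|X|))$, which proves the claim.

For $h\in[1,2]$, all fixed points have distance $r_h+O(\eta)$ from $he_3$, where $r_h=\sqrt{1+h^2}<3$. Define a norm by putting, for each fixed point $A$, a bump of height
$$r_h/|A-he_3|-1=O(\eta)$$
in the direction of $A-he_3$. A common width $b=\Theta(\sqrt\eta)$ makes this norm regular, and its sphere $C(he_3,r_h)$ contains all the points.

The directions belonging to different fixed points are separated by a constant, and their third coordinates are negative and bounded away from zero. For a single fixed point, the direction changes with $h$ at a rate bounded below. So there are $q=\Theta(\eta^{-1/2})$ values of $h$ for which all the double cones are disjoint. Lemma 9 with $T=\delta=c\eta/2$ completes the proof. □

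## 8 Conclusion

We have answered the two questions of [11] in terms of approximation. In the plane, every pair of norms admits small coresets. For bounded radius there is also a randomized near-linear time approximation scheme, in which the radius bound and the additive error enter only through their logarithms. For shapes such as $\ell_p$ circles, $1<p<\infty$, no radius bound is needed. From dimension three on, neither result holds for general norms, even if they are smooth and strictly convex.

Several questions remain. A practical method would require a much smaller constant in Lemma 3 and a faster replacement for the enumeration in Theorem 2. We do not know the best dependence of the coreset size on $\varepsilon$, $\kappa$ and $W$. Our proof of Lemma 3 uses central symmetry, and it would be interesting to extend it to arbitrary convex curves. Finally, one may ask which norms in higher dimensions satisfy an analogue of Lemma 4.
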